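# COMPRESSED DISTRIBUTED REGRESSION WITH DEPENDENT DATA: A SHARP CONDITION AND A SHARP CONSTANT FOR THE COMPRESSION LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the steady-state error of the ACTC (Adapt-Compress-Then-Combine) diffusion strategy when the data are dependent over time and across agents. For independent data, Carpentiero, Matta and Sayed bounded this error by the error without compression plus a *compression loss* proportional to the step-size. We extend their theorem to stationary ergodic data on directed networks, with no mixing assumption and no linear model, and we obtain the best possible constant. The bound on the loss always holds in probability. It holds in the mean when the *forgetting time* of the regressors has finite expectation. This condition is also necessary: when it fails, any nondegenerate compression noise makes the steady-state error infinite. For bounded regressors, summable strong-mixing coefficients suffice. With coefficients of order $1/n$, the standard randomized quantizer can diverge at every bit-rate while the uncompressed strategy remains accurate.

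***Index Terms*—** Diffusion strategy, differential quantization, dependent data, persistence of excitation.

## 1. INTRODUCTION AND RELATED WORK

In an adaptive network, agents learn a common parameter from streaming data by running constant step-size recursions and exchanging messages with their neighbors [4]. When bandwidth is scarce, the messages must be compressed. The ACTC strategy [3] does so by passing the innovation of each agent through an unbiased randomized operator, such as the quantizer of [5].

Theorem 1 of [1] bounds the steady-state error of this strategy by the uncompressed error plus a loss of order $\mu$, the step-size. The journal version [2] treats a common model and adds a lower bound, equal to the uncompressed error. For server-based averaged least squares, [6] shows how the covariance of the compressor determines the loss. Other works modify the algorithm by adding error feedback [7, 8]. These analyses require independent samples or conditionally unbiased gradients. They therefore exclude tapped delay lines, colored noise, and sensors with long outages.

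Without compression, dependent data have been studied under ergodicity [12] and under conditional excitation conditions [10, 11]. With compression, the closest work is by Gan, Chen and Wang [9]. They bound the error of a differentially compressed consensus filter on undirected graphs, assuming martingale-difference noise and conditional excitation that is uniform over all past histories. They allow nonstationary regressors and random-walk parameters, which we do not. They give neither a sharp constant nor a necessary condition.

This work determines when the theorem of [1] survives without independence, and with what constant. Specifically: i) we prove an optimal first-order bound on the compression loss for ergodic data; ii) we give a necessary and sufficient condition for that bound to hold in the mean; and iii) we locate the corresponding threshold on the scale of mixing rates.

Several ingredients are classical. These are the mean-square small-gain condition [14, 15], the output-injection argument of adaptive control [16], averaging [17], and Gordin's martingale decomposition [18]. The divergence mechanism is a stochastic form of parameter drift [13], and our counting inequality is in the spirit of [19]. The main new step is an energy estimate valid for every excitation pattern, together with a proof that it is uniformly integrable under a first-moment condition alone.

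**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\rho(\cdot)$ the spectral radius. A network vector $x=\mathrm{col}\{x_1,\dots,x_N\}$ has blocks in $\mathbb R^M$, and $N\times N$ matrices act on it blockwise. Time intervals $(s,t]$ consist of integers. Positive constants $c,C$ may change from line to line. They are deterministic and do not depend on time or on $\mu$.

## 2. BACKGROUND

At time $i$, agent $k=1,\dots,N$ observes a regressor $u_{k,i}\in\mathbb R^M$ and a response $d_{k,i}\in\mathbb R$. We write $u_i,d_i$ for the collections over all agents. The model of [1],
$$d_{k,i}=u_{k,i}^\top w_k^o+v_{k,i},\tag{1}$$
with zero-mean, finite-variance noise independent of the regressors, is allowed but not required. We describe the dependence through an auxiliary *environment* process $\theta_i$, which the agents need not observe. Let $\mathcal E=\sigma(\theta_i:i\in\mathbb Z)$ and $\mathbb E'=\mathbb E[\,\cdot\,|\mathcal E]$, and set
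$$\widehat H_{k,i}=2u_{k,i}u_{k,i}^\top,\qquad H_{k,i}=\mathbb E'\widehat H_{k,i}.$$

**Assumption 1 (Ergodic Data).** *The process $(\theta_i,u_i,d_i)_{i\in\mathbb Z}$ is stationary and ergodic. Given $\mathcal E$, $u_i$ is independent of $(u_j,d_j)_{j<i}$. The regressors are square integrable and, for some constants $\beta,\sigma>0$, almost surely,*
$$\mathbb E'\widehat H_{k,i}^2\le\beta H_{k,i},\qquad \mathbb E'\big[(1+\|u_{k,i}\|^2)\,d_{k,i}^2\big]\le\sigma^2.\tag{2}$$

Jensen's inequality gives $\|H_{k,i}\|\le\beta$. Two choices of the environment are of special interest.

— *Bounded regressors with arbitrary dependence.* Take $\theta_i=u_i$, which makes the independence requirement vacuous. Then (2) holds for any bounded responses, and also under (1) with arbitrarily colored noise.

— *The setting of* [1]. Take $\theta_i$ constant. Then (2) holds under (1) for i.i.d. regressors with finite fourth moments, since $\mathbb E\widehat H_{k,i}^2$ and $\mathbb E\widehat H_{k,i}$ have the same kernel.

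### 2.1. Network Graph and Combination Matrix

**Assumption 2 (Network).** *The combination matrix $A=[a_{\ell k}]$ is nonnegative, left-stochastic and primitive.*

Let $\pi$ be its Perron vector, so that $A\pi=\pi$, $\pi_k>0$ and $\sum_k\pi_k=1$. Put $\bar H_i=\sum_k\pi_kH_{k,i}$. The network minimizes $\sum_k\pi_k\mathbb E(d_{k,i}-u_{k,i}^\top w)^2$, whose Hessian is $H=\mathbb E\bar H_i$.

**Assumption 3 (Global Strong Convexity).** *The smallest eigenvalue $\nu$ of $H$ is positive.*

Let $w^\star$ be the minimizer, and define
$$g_{k,i}(w)=2u_{k,i}(u_{k,i}^\top w-d_{k,i}),\qquad z_{k,i}=g_{k,i}(w^\star),\qquad b_k=\mathbb Ez_{k,i}.\tag{3}$$
The biases satisfy $\sum_k\pi_kb_k=0$.

### 2.2. The ACTC Diffusion Strategy

For a step-size $\mu>0$ and a fixed $\zeta\in(0,1)$, the strategy of [3] is
$$\begin{aligned}\psi_{k,i}&=w_{k,i-1}-\mu\,g_{k,i}(w_{k,i-1}),\\ q_{k,i}&=q_{k,i-1}+\zeta\,Q_k(\psi_{k,i}-q_{k,i-1}),\\ w_{k,i}&=\textstyle\sum_\ell a_{\ell k}\,q_{\ell,i}.\end{aligned}\tag{4}$$
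The initial state $q_0$ is square integrable and independent of $(\theta,u,d)$, and the last line also defines $w_{k,0}$. We write $w^\circ_{k,i}$ for the *uncompressed* iterates, obtained from the same data and initial state with $Q_k(x)=x$.

### 2.3. Compression Operators

**Assumption 4 (Compression Operators).** *For every $x\in\mathbb R^M$,*
$$\mathbb E\,Q_k(x)=x,\qquad\mathbb E\|Q_k(x)-x\|^2\le\omega_k\|x\|^2.\tag{5}$$
*Each use of an operator draws a fresh random seed, independent of everything else.*

We put $\Omega=\mathrm{diag}(\omega_1,\dots,\omega_N)$.

## 3. STEADY-STATE PERFORMANCE

The results involve two objects. The first is the *forgetting time*
$$\tau=\min\{n\ge1:\|\Psi_{n,0}\|\le\tfrac12\},\qquad\Psi_{t,s}=(I-\bar H_t/\beta)\cdots(I-\bar H_{s+1}/\beta).\tag{6}$$
It is the time that a centralized noiseless filter needs to halve every initial error. It does not depend on $\mu$, $\zeta$ or the compressors.

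The second describes the signal that reaches the compressors. Let $P=A^\top$, $L=I-P$ and $B=I-\zeta L$. Set $F_0=I$ and $F_n=-\zeta LB^{n-1}$ for $n\ge1$. These matrices decay geometrically. Define
$$\eta_i=\sum_{n\ge0}F_nz_{i-n},\qquad\Gamma_k=\mathbb E\,\eta_{k,i}\eta_{k,i}^\top,\qquad G_{k\ell}=\sum_{n\ge1}[F_n]_{k\ell}^2.\tag{7}$$
We impose the small-gain condition
$$\rho(G\Omega)<1,\tag{8}$$
which holds on every network if $\zeta\le1/(1+\max_k\omega_k)$ (Appendix A). With $\gamma_k=\mathrm{Tr}\,\Gamma_k$, let
$$p=(I-G\Omega)^{-1}\gamma,\qquad\Delta=\frac1{2\nu}\sum_{k=1}^N\pi_k^2\,\omega_k\,p_k.\tag{9}$$
Finally, let $\mathcal L_{k,i}=\mathbb E'\|w_{k,i}-w^\circ_{k,i}\|^2$ be the compression loss given the environment.

**Theorem 1 (Steady-State Performance).** *Let Assumptions 1–4 and (8) hold. For every agent $k$,*
$$\mathbb E\|w_{k,i}-w^\star\|^2=\underbrace{\mathbb E\|w^\circ_{k,i}-w^\star\|^2}_{\text{error without compression}}+\underbrace{\mathbb E\,\mathcal L_{k,i}}_{\text{compression loss}},\tag{10}$$
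*and the following statements hold as $\mu\to0$.*

*i) For every $\varepsilon>0$, $\ \limsup_{i\to\infty}\mathbb P\big(\mathcal L_{k,i}>\mu\zeta(\Delta+\varepsilon)\big)\to0$.*

*ii) If $\mathbb E\tau<\infty$, then $\limsup_{i\to\infty}\mathbb E\|w^\circ_{k,i}-w^\star\|^2\to0$, and*
$$\limsup_{i\to\infty}\mathbb E\,\mathcal L_{k,i}\le\mu\zeta\Delta+o(\mu).\tag{11}$$

*iii) Suppose that $\mathrm{Cov}[Q_\ell(x)]=\mathcal C_\ell(xx^\top)$ for linear maps $\mathcal C_\ell$, as is the case for random sparsifiers. Let $\{T_\ell\}$ be the unique solution of $T_m=\Gamma_m+\sum_\ell G_{m\ell}\,\mathcal C_\ell(T_\ell)$. As $i\to\infty$ and then $\mu\to0$,*
$$\frac{\mathcal L_{k,i}}{\mu\zeta}\longrightarrow\Delta_{\mathcal C}=\frac12\sum_\ell\pi_\ell^2\,\mathrm{Tr}\big(H^{-1}\mathcal C_\ell(T_\ell)\big)\tag{12}$$
*in probability, and in $L^1$ if $\mathbb E\tau<\infty$.*

*Proof:* See Appendices A–C. ∎

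The constant $\Delta$ cannot be lowered for any network or data law covered by the theorem. To see this, let $\xi$ be a unit eigenvector of $H$ for $\nu$, and take $Q_\ell(x)=x\pm\sqrt{\omega_\ell}\,\|x\|\,\xi$ with a fair random sign. Then $\mathrm{Tr}\,T_\ell=p_\ell$ and $\Delta_{\mathcal C}=\Delta$.

The condition on $\tau$ cannot be weakened either. Let $\delta_{k,i}=\psi_{k,i}-q_{k,i-1}$ be the compressor input and $e_{k,i}=Q_k(\delta_{k,i})-\delta_{k,i}$ its error.

**Theorem 2 (Necessity).** *Let Assumptions 1–4 hold, with any $\zeta\in(0,1)$ and $0<\mu\le1/\beta$. Suppose that, for some $c_0>0$ that may depend on $\mu$,*
$$\mathbb E'[e_{k,i}e_{k,i}^\top]\ge c_0I\quad\text{for all }k\text{ and }i\ge1.\tag{13}$$
*If $\mathbb E\tau=\infty$, then $\mathbb E\,\mathcal L_{k,i}\to\infty$ as $i\to\infty$, for every agent $k$.*

*Proof:* See Appendix D. ∎

Condition (13) says that compression noise is present in all directions. For instance, assume (1) with i.i.d. noise of positive variance, independent of $(\theta,u)$, and assume $\mathrm{Tr}\,H_{k,i}\ge c$. The term $2\mu u_{k,i}v_{k,i}$ of $\delta_{k,i}$ then gives $\mathbb E'\|\delta_{k,i}\|^2\ge c\mu^2$. So (13) holds whenever $\mathrm{Cov}[Q_k(x)]\ge c\|x\|^2I$, however small the $\omega_k$ are. Under (8) and (13), *the mean loss is either $O(\mu)$ or infinite, and $\mathbb E\tau$ decides which.*

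The next result makes the condition easy to check. Let $\alpha(n)$ be the strong-mixing coefficient of $\{\bar H_i\}$. It is the supremum of $|\mathbb P(U\cap V)-\mathbb P(U)\mathbb P(V)|$ over $U\in\sigma(\bar H_i:i\le0)$ and $V\in\sigma(\bar H_i:i\ge n)$.

**Corollary 1 (Mixing Regressors).** *In the setting of Theorem 1, $\sum_n\alpha(n)<\infty$ implies $\mathbb E\tau<\infty$, and hence (11).*

So far the noise may have arbitrarily long memory. When its memory is short, the first term of (10) is also explicit. Let $\mathcal D_i$ be generated by $\mathcal E$ and the data up to time $i$.

**Corollary 2 (Short-Memory Noise).** *In the setting of Theorem 1, suppose that $\mathbb E\tau<\infty$ and that, almost surely,*
$$\sum_{n\ge1}\Big(\mathbb E'\big\|\mathbb E[z_n-b\,|\,\mathcal D_0]\big\|^2\Big)^{1/2}\le C.\tag{14}$$
*Then $S=\lim_n n^{-1}\mathrm{Cov}\big(\sum_{i=1}^n\sum_k\pi_kz_{k,i}\big)$ exists, and*
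$$\limsup_{i\to\infty}\mathbb E\|w_{k,i}-w^\star\|^2\le\mu\zeta\Big\{\tfrac12\mathrm{Tr}(H^{-1}S)+\Delta\Big\}+o(\mu).\tag{15}$$
*For the operators of Theorem 1-iii), equality holds with $\Delta_{\mathcal C}$ in place of $\Delta$.*

*Proof of the corollaries:* See Appendix E. ∎

— *Comparison with* [1, 2]. In their setting $\tau$ is deterministic and the sum in (14) vanishes. With $R_{s,k}=\mathrm{Cov}(z_{k,i})$, we get $S=\sum_k\pi_k^2R_{s,k}$ and $\Gamma_k=R_{s,k}+\sum_\ell G_{k\ell}R_{s,\ell}$. Since $G=O(\zeta)$, we have $p_k=\mathrm{Tr}\,R_{s,k}+O(\zeta)$. Thus (15) recovers the first-order bound of [1, Theorem 1] without its bias terms $2\|b_k\|^2$, and with the optimal value for its unspecified network term. Our remainder is $o(\mu)$, whereas [1] has $O(\mu^{3/2})$ around a larger leading term.

— *Comparison with* [9]. For bounded regressors and $\theta_i=u_i$, the excitation condition of [9] gives $\mathbb E[\sum_{j=t+1}^{t+h}\bar H_j\,|\,\text{past up to }t]\ge cI$ for a fixed $h$. Together with the standard inequality $\sum_{j=t+1}^{t+h}\bar H_j\le2\beta(1+h^2)(I-\Psi_{t+h,t}^\top\Psi_{t+h,t})$, this forces $\tau$ to have a geometric tail. Theorem 1 needs only a finite mean.

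## 4. ILLUSTRATIVE EXAMPLES

**Divergence at every bit-rate.** Take $N=1$, $M=2$, and model (1) with i.i.d. unit-variance noise. Let $\xi_\pm=(1,\pm1)^\top/\sqrt2$. Let $\{\ell_j\}_{j\in\mathbb Z}$ be i.i.d. nonnegative integers with $\mathbb P(\ell_j>m)=(m+2)^{-2}$ for $m\ge0$, and call $[j,j+\ell_j)$ an outage. Set $u_i=\xi_+$ if $i$ lies in an outage. Otherwise choose $u_i\in\{\xi_+,\xi_-\}$ by a fair coin. The data are a stationary function of an i.i.d. sequence, so Assumption 1 holds with $\theta_i=u_i$ and $\beta=2$.

The probability that some outage starting at $j\le0$ contains time $n\ge0$ is
$$1-\prod_{m\ge n}\big(1-(m+2)^{-2}\big)=\frac1{n+2}.$$
The case $n=0$ shows that $H>0$. On this event $\tau>n$, so $\mathbb E\tau=\infty$. Off this event, $(u_i)_{i\ge n}$ agrees with a sequence built only from variables with positive indices. Hence $\alpha(n)\le1/(n+2)$.

Let $\mu\le1/2$. Without compression, the error along each of $\xi_\pm$ is updated infinitely often by $x\mapsto(1-2\mu\zeta)x+2\mu\zeta v$. Therefore
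$$\mathbb E\|w_i^\circ-w^\star\|^2\to\frac{2\mu\zeta}{1-\mu\zeta}.$$

Now use the quantizer of [5], which is the one simulated in [1]. It rounds each ratio $|x_m|/\|x\|$, independently and without bias, to a neighboring multiple of $1/s$. Here $\delta_i$ is parallel to $u_i$, so both ratios equal $1/\sqrt2$. The error covariance is $s^{-2}f(1-f)\|\delta_i\|^2I$, where $f\in(0,1)$ is the fractional part of $s/\sqrt2$. Since $\mathbb E'\|\delta_i\|^2\ge4\mu^2$, condition (13) holds, and Theorem 2 gives
$$\mathbb E\|w_i-w^\star\|^2\to\infty\qquad\text{for every number of levels }s.$$
Thus summability in Corollary 1 cannot be relaxed to $\alpha(n)=O(1/n)$. Gradient noise enters only along directions that the filter is currently correcting. Compression noise also enters along the others, where it accumulates until the outage ends.

**Colored noise.** Take $M=1$, $u_{k,i}=1$, $a_{\ell k}=1/N$, a common model, and $\mathrm{Var}\,Q_k(x)=\omega x^2$. Let the noises be independent unit-variance Gaussian AR(1) processes with coefficient $r\in[0,1)$. Here $F_n=-\zeta(1-\zeta)^{n-1}L$. With $\chi=1-1/N$, summing geometric series in (7) gives, under (8),
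$$\tfrac12\mathrm{Tr}(H^{-1}S)=\frac{1+r}{N(1-r)},\qquad\Delta_{\mathcal C}=\Delta=\frac\omega N\cdot\frac{\dfrac1N+\dfrac{2\chi(1-r)}{(2-\zeta)(1-r+r\zeta)}}{1-\dfrac{\omega\zeta\chi}{2-\zeta}}.$$
As $r$ increases from $0$ to $1$, the first coefficient diverges, while the second *decreases* by a factor of at least $N$. One therefore cannot obtain the correct loss by inserting long-run covariances into the formula of [1].

## 5. CONCLUSION

The steady-state theorem for ACTC regression extends to ergodic data with an optimal constant. For nondegenerate compression noise, it holds in the mean exactly when the forgetting time is integrable. Rates for the $o(\mu)$ remainder are left open. So is the case of unbounded dependent regressors outside Assumption 1, such as Gaussian autoregressions.

## APPENDIX A. PRELIMINARIES

For network vectors, let $\langle x,x'\rangle=\sum_k\pi_kx_k^\top x_k'$, with norm $|x|$. Let $\bar x=\sum_k\pi_kx_k$ and $x^\perp=x-\mathbb 1\otimes\bar x$, so that $|x|^2=\|\bar x\|^2+|x^\perp|^2$. Both $P$ and $B$ preserve $\bar x$ and fix the consensus vectors $\mathbb 1\otimes\xi$. By Jensen's inequality, $|Px|\le|x|$. For any linear map $T$,
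$$|(1-\zeta)x+\zeta Tx|^2=(1-\zeta)|x|^2+\zeta|Tx|^2-\zeta(1-\zeta)|x-Tx|^2.\tag{16}$$
Since the kernel of $L$ consists of the consensus vectors,
$$|Bx|^2\le|x|^2-\zeta(1-\zeta)|Lx|^2\le|x|^2-c|x^\perp|^2.\tag{17}$$
Hence $B$ strictly contracts $x^\perp$, and $\|F_n\|\le C\vartheta_0^n$ for some $\vartheta_0\in(0,1)$. Also $\sum_{n\ge0}F_n=\lim B^n=\mathbb 1\pi^\top$, so $b$ does not contribute to $\eta_i$.

Summing (17) along $B^nx$, with $x$ the $\ell$-th coordinate vector of $\mathbb R^N$, gives
$$\sum_k\pi_kG_{k\ell}\le\frac\zeta{1-\zeta}\,\pi_\ell(1-\pi_\ell).$$
So $G=O(\zeta)$. If $\zeta(1+\omega_\ell)\le1$ for all $\ell$, then $\pi^\top G\Omega<\pi^\top$ entrywise, which implies (8).

Let $\widehat{\mathcal H}_i$ and $\mathcal H_i$ be block diagonal, with blocks $\widehat H_{k,i}$ and $H_{k,i}$. Let $x_i=q_i-\mathbb 1\otimes w^\star$, let $x_i^\circ$ be its uncompressed version, and let $y_i=x_i-x_i^\circ$. Then (4) reads
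$$g_i=\widehat{\mathcal H}_iPx_{i-1}+z_i,\qquad\delta_i=-Lx_{i-1}-\mu g_i,\qquad x_i=Bx_{i-1}-\mu\zeta g_i+\zeta e_i.\tag{18}$$
With $\widehat B_i=B-\mu\zeta\widehat{\mathcal H}_iP$, it follows that
$$x_i^\circ=\widehat B_ix_{i-1}^\circ-\mu\zeta z_i,\qquad y_i=\widehat B_iy_{i-1}+\zeta e_i,\qquad y_0=0.\tag{19}$$

Let $\mathcal F_i$ be generated by $\mathcal D_i$, $q_0$ and the seeds up to time $i$. By Assumption 1, every $\mathcal F_{i-1}$-measurable $\phi$ satisfies
$$\mathbb E[\widehat{\mathcal H}_i\phi\,|\,\mathcal F_{i-1}]=\mathcal H_i\phi,\qquad\mathbb E'|\widehat{\mathcal H}_i\phi|^2\le\beta\,\mathbb E'\langle\phi,\mathcal H_i\phi\rangle\le\beta^2\,\mathbb E'|\phi|^2.\tag{20}$$
The residuals $r^\star_{k,i}=u_{k,i}^\top w^\star-d_{k,i}$ satisfy $\mathbb E'[(1+\|u_{k,i}\|^2)(r^\star_{k,i})^2]\le C$, so $\mathbb E'|z_i|^2\le C$. By induction, all iterates have bounded conditional second moments at each fixed time.

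Each $e_{k,i}$ has mean zero given the entire process $(\theta,u,d)$, $q_0$, all earlier seeds, and the current seeds of the other agents. Thus, under $\mathbb E'$, the errors are orthogonal to one another and to all square-integrable functions of $(\theta,u,d,q_0)$. By (19), $y_i$ has mean zero given $(\theta,u,d,q_0)$, while $x_i^\circ$ is a function of these variables. This proves (10).

## APPENDIX B. ESTIMATES FOR AN ARBITRARY EXCITATION PATTERN

Call $(s,t]$ *good* if $\|\Psi_{t,s}\|\le1/2$. The factors in (6) are contractions, so any interval containing a good one is good. Let $\mathsf n(s,t)$ be the largest number of disjoint good intervals in $(s,t]$. These objects are $\mathcal E$-measurable.

**Lemma 1 (Energy Estimate).** *There is a constant $\kappa>0$ such that the following holds for all small $\mu$. Let $\phi_j,r_j,f_j,m_j$ be adapted to $\mathcal F_j$, with $\bar f_j=0$, $\mathbb E[m_j|\mathcal F_{j-1}]=0$, and*
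$$\phi_j=\widehat B_j\phi_{j-1}-2\mu\zeta\,\mathrm{col}\{u_{k,j}r_{k,j}\}+f_j+m_j.$$
*Fix $i$, and put $W_j=e^{-\kappa\mu\,\mathsf n(j,i)}$, $\ \mathsf a_j=\mathbb E'\langle P\phi_{j-1},\mathcal H_jP\phi_{j-1}\rangle$, and*
$$\mathsf I_j=\mathbb E'\Big[\mu\sum_k\pi_k(1+\|u_{k,j}\|^2)r_{k,j}^2+|f_j|^2+|m_j|^2\Big].$$
*Then*
$$\mathbb E'|\phi_i|^2+\mu\sum_{j=1}^iW_j\mathsf a_j\le C\Big(W_0\,\mathbb E'|\phi_0|^2+\sum_{j=1}^iW_j\mathsf I_j\Big).$$

*Proof.* Write $V_j=\mathbb E'|\phi_j|^2$ and $\mathsf D_j=\mu\mathsf a_j+\mathbb E'|\phi_{j-1}^\perp|^2$. Let $\varrho_{k,j}=u_{k,j}^\top(P\phi_{j-1})_k+r_{k,j}$ and $h_{k,j}=2u_{k,j}\varrho_{k,j}$. Then $\phi_j=B\phi_{j-1}-\mu\zeta h_j+f_j+m_j$. By (20) and Young's inequality,
$$\mathbb E'\langle P\phi_{j-1},h_j\rangle\ge\frac{\mathsf a_j}2-\frac{\mathsf I_j}\mu,\qquad\mathbb E'|h_j|^2+\sum_k\pi_k\mathbb E'\varrho_{k,j}^2\le C\Big(\mathsf a_j+\frac{\mathsf I_j}\mu\Big).\tag{21}$$

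*One step.* Expand $|\phi_j|^2$. The cross term between $B\phi_{j-1}$ and $m_j$ has mean zero. Since $B=P+(1-\zeta)L$ and $\bar f_j=0$,
$$\langle B\phi_{j-1},f_j-\mu\zeta h_j\rangle\le-\mu\zeta\langle P\phi_{j-1},h_j\rangle+|\phi_{j-1}^\perp|\,(|f_j|+2\mu|h_j|).$$
Use (17), (21) and Young's inequality. For small $\mu$, the terms $C\mu^2\mathsf a_j$ are absorbed by $-\mu\zeta\mathsf a_j$, and
$$V_j\le V_{j-1}-c\,\mathsf D_j+C\,\mathsf I_j.\tag{22}$$

*One good interval.* Let $(s,t]$ be good, with $s\ge0$, and let $\hat h_j=\mathbb E[\bar h_j|\mathcal F_{j-1}]$. By Cauchy–Schwarz, for all $\xi\in\mathbb R^M$,
$$(\xi^\top\hat h_j)^2\le2\,\xi^\top\bar H_j\xi\;\mathbb E\Big[\sum_k\pi_k\varrho_{k,j}^2\,\Big|\,\mathcal F_{j-1}\Big].$$
Hence $\hat h_j=\bar H_j^{1/2}\chi_j$, with $\mathbb E'\|\chi_j\|^2\le C(\mathsf a_j+\mathsf I_j/\mu)$. We can now write the centroid recursion as
$$\bar\phi_j=(I-\bar H_j/\beta)\bar\phi_{j-1}+\bar H_j^{1/2}\chi_j'+m_j',$$
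where $\chi_j'=\bar H_j^{1/2}\bar\phi_{j-1}/\beta-\mu\zeta\chi_j$, and $m_j'=\bar m_j-\mu\zeta(\bar h_j-\hat h_j)$ is a martingale difference. We have $\mathbb E'\bar\phi_{j-1}^\top\bar H_j\bar\phi_{j-1}\le2\mathsf a_j+2\beta\,\mathbb E'|\phi_{j-1}^\perp|^2$, and so
$$\mathbb E'\|\chi_j'\|^2+\mathbb E'\|m_j'\|^2\le C(\mathsf D_j/\mu+\mathsf I_j).$$
Since $\bar H_j/\beta\le I-(I-\bar H_j/\beta)^2$, telescoping gives $\sum_{j=s+1}^t\Psi_{t,j}\bar H_j\Psi_{t,j}^\top\le\beta I$. Therefore, *whatever the length of the interval*,
$$\Big\|\sum_j\Psi_{t,j}\bar H_j^{1/2}\chi_j'\Big\|^2\le\beta\sum_j\|\chi_j'\|^2.$$
The terms $\Psi_{t,j}m_j'$ are orthogonal under $\mathbb E'$, and $\|\Psi_{t,s}\|^2\le1/4$. The recursion for $\phi_t$ also gives $\mathbb E'|\phi_t^\perp|^2\le C(\mathsf D_t+\mathsf I_t)$. Altogether,
$$V_t\le\tfrac12V_s+C\sum_{j=s+1}^t(\mathsf D_j/\mu+\mathsf I_j).\tag{23}$$
Add $2\kappa\mu$ times (23) to $1-2\kappa\mu$ times the sum of (22) over $(s,t]$. For a small enough constant $\kappa$,
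$$V_t+c\sum_{j=s+1}^t\mathsf D_j\le e^{-\kappa\mu}V_s+C\sum_{j=s+1}^t\mathsf I_j.\tag{24}$$

*All intervals.* Going backward from $t_0=i$, split $(0,i]$ into shortest good intervals $(t_{m+1},t_m]$ and a remainder that is not good. This greedy choice is optimal, so $\mathsf n(j,i)=m$ on the $m$-th piece. Apply (24) to each good piece and (22) to the remainder. Multiply the $m$-th inequality by $e^{-\kappa\mu m}$ and sum. ∎

**Lemma 2 (Compression Loop).** *Under (8), there is $\vartheta\in(0,1)$ such that, for $0\le s<t$,*
$$\mathbb E'|\delta_t|^2+\mathbb E'|e_t|^2\le C\Big(\vartheta^{t-s}\,\mathbb E'|x_s|^2+\mu^2\sum_{j=s+1}^t\vartheta^{t-j}\,\mathbb E'|g_j|^2\Big).$$

*Proof.* Iterating (18) gives, for $j>s$,
$$\delta_j=\sum_{n=1}^{j-s-1}F_ne_{j-n}-\mu\sum_{n=0}^{j-s-1}F_ng_{j-n}+\zeta^{-1}F_{j-s}x_s.\tag{25}$$
Choose $\varepsilon>0$ and $\vartheta\in(\vartheta_0,1)$ so that $G'_{k\ell}=(1+\varepsilon)\sum_{n\ge1}\vartheta^{-n}[F_n]_{k\ell}^2$ still satisfies $\rho(G'\Omega)<1$. Orthogonality of the errors, (5) and Young's inequality give
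$$\mathbb E'\|\delta_{k,j}\|^2\le(1+\varepsilon)\sum_{n,\ell}[F_n]_{k\ell}^2\,\omega_\ell\,\mathbb E'\|\delta_{\ell,j-n}\|^2+C\mu^2\sum_n\vartheta_0^n\,\mathbb E'|g_{j-n}|^2+C\vartheta_0^{j-s}\,\mathbb E'|x_s|^2,$$
with the ranges of summation of (25). Let $X_k=\sum_{j=s+1}^t\vartheta^{t-j}\mathbb E'\|\delta_{k,j}\|^2$, and let $R$ be the bracket in the statement. Summing yields $X\le G'\Omega X+CR\,\mathbb 1$. The matrix $(I-G'\Omega)^{-1}$ is nonnegative, so $X_k\le CR$. ∎

Define
$$Z_i=\mu\sum_{j=-\infty}^ie^{-\kappa\mu\,\mathsf n(j,i)},\qquad Y_i=Z_i+\mu^{-1}e^{-\kappa\mu\,\mathsf n(0,i)}.$$
The sequence $Z_i$ is stationary.

**Lemma 3 (Conditional Bounds).** *Under (8), for small $\mu$, we have $\mathbb E'|x_i^\circ|^2\le CY_i$ and $\mathbb E'|y_i|^2\le C\mu Y_i$.*

*Proof.* Let $\mathsf E=\sum_{j=1}^iW_j\mathbb E'|e_j|^2$, which is finite. Apply Lemma 1 to $x^\circ$ with $r=r^\star$, and to $y$ with $m=\zeta e$, the other inputs being zero. This gives
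$$\mathbb E'|x_i^\circ|^2+\mu\sum_jW_j\mathsf a_j^\circ\le C(W_0+Z_i),\qquad\mathbb E'|y_i|^2+\mu\sum_jW_j\mathsf a_j^y\le C\,\mathsf E.$$
By (20), $\mathbb E'|g_j|^2\le C(1+\mathsf a_j^\circ+\mathsf a_j^y)$. Also $W_{j+1}\le e^{\kappa\mu}W_j$, and $\vartheta e^{\kappa\mu}$ is bounded away from $1$ for small $\mu$. Summing Lemma 2, with $s=0$, against the weights $W_t$ therefore gives
$$\mathsf E\le C\Big(W_0+\mu^2\sum_jW_j\mathbb E'|g_j|^2\Big)\le C(W_0+\mu Z_i+\mu\,\mathsf E).$$
For small $\mu$, it follows that $\mathsf E\le C\mu Y_i$. ∎

It remains to control $Z_i$. For $\lambda\in(0,1)$, call $(s,t]$ *$\lambda$-good* if $\|\Psi_{t,s}\|\le\lambda$. Let $\tau_m^\lambda$ be the least $n$ such that $(0,n]$ contains $m$ disjoint $\lambda$-good intervals. Thus $\tau=\tau_1^{1/2}$.

**Lemma 4 (Counting Inequality).** *For all $m\ge1$ and $a\ge0$,*
$$\mathbb E\Big(\frac{\tau_m^\lambda}{m+1}-a\Big)^+\le2\,\mathbb E\,(2\tau_1^\lambda-a)^+.$$

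*Proof.* Drop $\lambda$ from the notation, and write $\tau_m(t)$ when the origin is moved to $t$. Going forward, split $(0,n]$ into shortest $\lambda$-good intervals, the last one possibly incomplete. Let their lengths be $\ell_1,\ell_2,\dots$, padded with zeros. If $(s,s+\ell_r]$ is the $r$-th piece and $s\le t<s+\ell_r$, then
$$\tau_1(t)\ge s+\ell_r-t,\qquad\min\{\tau_m(t),n-t\}\le\ell_r+\dots+\ell_{r+m}.$$
In particular, $2\tau_1(t)\ge\ell_r$ for at least half of these $t$. Hence
$$\begin{aligned}\sum_{t=0}^{n-1}\big(\min\{\tau_m(t),n-t\}-(m+1)a\big)^+&\le\sum_{h=0}^m\sum_r\ell_r(\ell_{r+h}-a)^+\\&\le(m+1)\sum_r\ell_r(\ell_r-a)^+\\&\le2(m+1)\sum_{t=0}^{n-1}(2\tau_1(t)-a)^+.\end{aligned}$$
The middle step is the rearrangement inequality, since $(\ell-a)^+$ is nondecreasing in $\ell$. Take expectations, divide by $n$, and use stationarity and monotone convergence. ∎

**Lemma 5 (Size of $Z_i$).**

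*a) Almost surely, $\mathsf n(0,i)\to\infty$. There are a constant $C_0$ and integers $J=J(\mu)$ such that, as $\mu\to0$, we have $\mu J\to\infty$ and $\mathbb P(\max_{-4J\le j\le0}Z_j\le C_0)\to1$.*

*b) If $\mathbb E\tau<\infty$, the variables $Z_0$, indexed by $\mu\in(0,1]$, are uniformly integrable.*

*Proof.* a) By the ergodic theorem and $H>0$, for some $n$ we have $\sum_{j=1}^n\bar H_j>0$ with positive probability. On that event $\|\Psi_{n,0}\|<1$, because a vector whose norm is preserved by every factor is annihilated by every $\bar H_j$. So $\mathbb P(\|\Psi_{n,0}\|\le\lambda)>0$ for some $\lambda<1$. By ergodicity such intervals recur infinitely often, and $\mathsf n(0,i)\to\infty$.

Choose $n_0$ with $p_0=\mathbb P(\tau\le n_0)>0$, and fix $\varepsilon\in(0,p_0)$. By the ergodic theorem, for every $m$ the number of $s\in[-m,-1]$ with $(s,s+n_0]$ good differs from $p_0m$ by at most $\varepsilon m+R_\varepsilon$, where $R_\varepsilon$ is almost surely finite. Keeping one residue class modulo $n_0$ makes these intervals disjoint. Hence, for $s\le j\le0$,
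$$n_0\,\mathsf n(s,j)\ge(p_0-\varepsilon)(j-s)-2\varepsilon|j|-2R_\varepsilon-n_0.$$
Sum the resulting geometric series, let $\mu\to0$, and then let $\varepsilon\to0$. For each fixed $T$, almost surely,
$$\limsup_{\mu\to0}\ \max_{-T/\mu\le j\le0}Z_j\le\frac{n_0}{\kappa p_0}.$$
The right side does not depend on $T$, so we may let $T\to\infty$ slowly as $\mu\to0$.

b) Let $\tau_m^-=\min\{n:\mathsf n(-n,0)\ge m\}$. By stationarity it has the law of $\tau_m^{1/2}$. By Lemma 4, the variables $\tau_m^-/(m+1)$ are uniformly integrable. Summation by parts gives
$$Z_0=\mu(1-e^{-\kappa\mu})\sum_{m\ge1}e^{-\kappa\mu(m-1)}\,\tau_m^-.$$
This is a nonnegative combination of the variables $\tau_m^-/(m+1)$ with total weight $\mu+\mu/(1-e^{-\kappa\mu})\le C$. Such combinations are uniformly integrable, by convexity of $x\mapsto(x-a)^+$. ∎

## APPENDIX C. PROOF OF THEOREM 1

By Lemma 5-a), there is $i_0(\mu)\ge4J$ such that, for all $i\ge i_0(\mu)$, the event
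$$\mathcal G_i=\{Y_j\le C_0+1\text{ for }i-4J\le j\le i\}\in\mathcal E$$
has probability $1-o(1)$. Fix such an $i$ and any $\mathcal A\in\mathcal E$ with $\mathcal A\subset\mathcal G_i$. Write $\mathbb E_{\mathcal A}=\mathbb E[1_{\mathcal A}\,\cdot\,]$. For random vectors, $O(\cdot)$ and $o(\cdot)$ now refer to the seminorm $(\mathbb E_{\mathcal A}|\cdot|^2)^{1/2}$ as $\mu\to0$. *All estimates are uniform in $i$, in $\mathcal A$, and in the time indices.*

Put $K=\lceil\mu^{-1/4}\rceil$, $\Lambda=I-\mu\zeta KH$ and $l_0=\lfloor J/(2K)\rfloor$. Since $\mu K\to0$ and $\mu J\to\infty$,
$$\|\Lambda\|^{l_0}\to0,\qquad\mu\zeta K\sum_{0\le l<l_0}\Lambda^{2l}\to\tfrac12H^{-1},\qquad\mu\zeta K\sum_{0\le l<l_0}\|\Lambda\|^{2l}\to\frac1{2\nu}.\tag{26}$$

**Lemma 6 (Averaging).** *Let $\varsigma=1$ or $\varsigma=\sqrt\mu$, and let $\phi_j=\widehat B_j\phi_{j-1}+n_j$ be adapted. Suppose that, for $t-J\le j\le t$, we have $n_j=O(\mu)$, and $\mathbb E'|\phi_j|^2\le C\varsigma^2$ on $\mathcal A$. Then*
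$$\phi_t=\mathbb 1\otimes\sum_{0\le l<l_0}\Lambda^l\sum_{j\in(t-(l+1)K,\;t-lK]}\bar n_j+o(\varsigma).$$

*Proof.* By (20), $\phi_j=B\phi_{j-1}+O(\mu)$. Thus $\bar\phi_j-\bar\phi_{j-1}=O(\mu)$ and, by (17), $\phi_j^\perp=O(\mu)$ for $j\ge t-J/2$. On each block $(s,s+K]$ in the statement, we therefore have $P\phi_{j-1}=\mathbb 1\otimes\bar\phi_s+O(\mu K)$. It follows that
$$\bar\phi_{s+K}=\Lambda\bar\phi_s+\sum_j\bar n_j-\mu\zeta\sum_j(\bar H_j-H)\bar\phi_s-\mu\zeta\sum_j\Big(\sum_k\pi_k\widehat H_{k,j}-\bar H_j\Big)\bar\phi_s+O(\mu^2K^2).$$
Each of the last three terms is $o(\mu K\varsigma)$. For the first of them, condition on $\mathcal E$ and use the mean ergodic theorem:
$$\mathbb E_{\mathcal A}\Big\|\sum_j(\bar H_j-H)\bar\phi_s\Big\|^2\le C\varsigma^2\,\mathbb E\Big\|\sum_j(\bar H_j-H)\Big\|^2=o(K^2\varsigma^2).$$
The second is a martingale sum of size $O(\mu\sqrt K\varsigma)$. For the third, $\mu K=o(\sqrt\mu)$. Now iterate over the $l_0$ blocks, using (26) and $\sum_l\|\Lambda\|^l\le1/(\mu\zeta K\nu)$. ∎

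*Step 1: the compressor input.* By Lemma 3, $x_j^\circ=O(1)$ and $y_j=O(\sqrt\mu)$ on $[i-4J,i]$. Hence $g_j=O(1)$ on $(i-4J,i]$. Lemma 2 with $s=i-4J$ then gives $\delta_j,e_j=O(\mu)$ on $[i-3J,i]$.

Apply Lemma 6 to $x^\circ$, with $\varsigma=1$ and $n_j=-\mu\zeta z_j$. Since $\mathbb E\bar z_j=0$, the block sums of $\bar z_j$ are $o(K)$ by the mean ergodic theorem. Thus
$$x_t^\circ=o(1),\qquad i-3J\le t\le i,\tag{27}$$
and so $g_j=z_j+o(1)$ on $(i-3J,i]$. Insert these estimates in (25) with $s=i-3J$, and use the geometric decay of $F_n$:
$$\delta_j=-\mu\eta_j+\sum_{n=1}^KF_ne_{j-n}+o(\mu),\qquad i-2J-K\le j\le i.\tag{28}$$

*Step 2: its second moment.* Define the moving averages
$$T_{m,j}=\frac1{\mu^2K}\sum_{s\in(j-K,j]}\mathbb E_{\mathcal A}\,\delta_{m,s}\delta_{m,s}^\top,\qquad U_{m,j}=\frac1{\mu^2K}\sum_{s\in(j-K,j]}\mathbb E_{\mathcal A}\,e_{m,s}e_{m,s}^\top.$$
In (28), $\eta_j$ and the individual errors are mutually orthogonal under $\mathbb E_{\mathcal A}$. Block averages of $\eta_{m,s}\eta_{m,s}^\top$ converge to $\Gamma_m$ in $L^1$. Hence, for $i-2J\le j\le i$, we have $T_{m,j}=O(1)$ and
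$$T_{m,j}=\mathbb P(\mathcal A)\,\Gamma_m+\sum_{n=1}^K\sum_\ell[F_n]_{m\ell}^2\,U_{\ell,j-n}+o(1).\tag{29}$$
Take traces, use $\mathrm{Tr}\,U_{\ell,j}\le\omega_\ell\,\mathrm{Tr}\,T_{\ell,j}$, and iterate $\lfloor J/K\rfloor$ times. This number tends to infinity and $\sum_r(G\Omega)^r$ converges, so
$$\mathrm{Tr}\,T_{m,j}\le\mathbb P(\mathcal A)\,p_m+o(1),\qquad i-J\le j\le i.\tag{30}$$

In case iii), $U_{\ell,j}=\mathcal C_\ell(T_{\ell,j})$. The spectral decomposition and (5) give $\|\mathcal C_\ell(X)\|_*\le\omega_\ell\|X\|_*$ for symmetric $X$, where $\|\cdot\|_*$ is the nuclear norm. By (8), the system defining $\{T_\ell\}$ has a unique solution. Subtract $\mathbb P(\mathcal A)$ times that system from (29), and iterate as before in the nuclear norm:
$$T_{m,j}=\mathbb P(\mathcal A)\,T_m+o(1),\qquad i-J\le j\le i.\tag{31}$$

*Step 3: the loss.* Apply Lemma 6 to $y$, with $t=i$, $\varsigma=\sqrt\mu$ and $n_j=\zeta e_j$. Since $w_{k,i}-w^\circ_{k,i}=(Py_i)_k$ and the errors are orthogonal,
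$$\mathbb E_{\mathcal A}\,\mathcal L_{k,i}=\mu^2\zeta^2K\sum_{0\le l<l_0}\sum_m\pi_m^2\,\mathrm{Tr}\big(\Lambda^{2l}U_{m,i-lK}\big)+o(\mu).$$
By (26) and (30), this is at most $\mu\zeta\Delta\,\mathbb P(\mathcal A)+o(\mu)$. Choosing $\mathcal A=\mathcal G_i\cap\{\mathcal L_{k,i}>\mu\zeta\Delta\}$ yields
$$\mathbb E\Big[1_{\mathcal G_i}\Big(\frac{\mathcal L_{k,i}}{\mu\zeta}-\Delta\Big)^+\Big]=o(1).\tag{32}$$
In case iii), (31) gives $\mathbb E_{\mathcal A}\mathcal L_{k,i}=\mu\zeta\Delta_{\mathcal C}\mathbb P(\mathcal A)+o(\mu)$. Splitting $\mathcal G_i$ according to the sign of $\mathcal L_{k,i}-\mu\zeta\Delta_{\mathcal C}$ yields
$$\mathbb E\Big[1_{\mathcal G_i}\Big|\frac{\mathcal L_{k,i}}{\mu\zeta}-\Delta_{\mathcal C}\Big|\Big]=o(1).\tag{33}$$
Since $\mathbb P(\mathcal G_i)=1-o(1)$, the statements in probability follow.

Finally, let $\mathbb E\tau<\infty$. For fixed $\mu$, we have $\mathbb E(Y_i-Z_i)\to0$ as $i\to\infty$. By Lemma 5-b),
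$$\limsup_{i\to\infty}\mathbb E[1_{\mathcal G_i^c}Y_i]=o(1).\tag{34}$$
Lemma 3 bounds both $\mathcal L_{k,i}/\mu$ and $\mathbb E'|x_i^\circ|^2$ by $CY_i$. Combining (34) with (27), (32) and (33) proves the remaining statements. ∎

## APPENDIX D. PROOF OF THEOREM 2

Let $B_j=(1-\zeta)I+\zeta(I-\mu\mathcal H_j)P$, the conditional mean of $\widehat B_j$, and let $\Phi_{t,s}=B_t\cdots B_{s+1}$. By (19), $y_i=\zeta\sum_{j=1}^i\widehat B_i\cdots\widehat B_{j+1}e_j$. The summands are orthogonal, and by (20) the $j$-th has mean $\zeta\Phi_{i,j}e_j$ given $\mathcal F_j$. Let $R_n$ be the $k$-th block row of $P\Phi_{n,0}$. Jensen's inequality, (13) and stationarity give, in the Frobenius norm,
$$\mathbb E\,\mathcal L_{k,i}\ge\zeta^2c_0\sum_{n=0}^{i-1}\mathbb E\|R_n\|_F^2.\tag{35}$$
We show that $R_n$ is bounded below whenever $\|\Psi_{n,0}\|$ is close to one. Constants $C_\mu$ may depend on $\mu$, but not on $n$ or on the environment.

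Let $*$ denote the adjoint for $\langle\cdot,\cdot\rangle$. Take any $\phi_n$ with $|\phi_n|=1$, and put $\phi_j=\Phi_{n,j}^*\phi_n$. Since $\mu\beta\le1$, identity (16) with $T=P^*(I-\mu\mathcal H_j)$ gives
$$|\phi_{j-1}|^2\le|\phi_j|^2-\mu\zeta\langle\phi_j,\mathcal H_j\phi_j\rangle-\zeta(1-\zeta)|\phi_j-T\phi_j|^2.$$
The contractions $P$ and $P^*$ have the same fixed vectors. Hence
$$|\phi_j^\perp|\le C|\phi_j-P^*\phi_j|\le C\big(|\phi_j-T\phi_j|+\mu|\mathcal H_j\phi_j|\big).$$
Summing over $j$, we obtain
$$\sum_{j=1}^n\big(\langle\phi_j,\mathcal H_j\phi_j\rangle+|\phi_j^\perp|^2\big)\le C_\mu.\tag{36}$$

Suppose that $\|\Psi_{n,0}\|>\lambda$. Choose a unit vector $\xi_0$ such that $\xi_j=\Psi_{j,0}\xi_0$ has $\|\xi_n\|>\lambda$, and let $X_j=\mathbb 1\otimes\xi_j$. Then
$$\sum_{j=1}^n\langle X_{j-1},\mathcal H_jX_{j-1}\rangle=\sum_{j=1}^n\xi_{j-1}^\top\bar H_j\xi_{j-1}\le\beta(1-\lambda^2).\tag{37}$$
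Moreover, $X_j-B_jX_{j-1}=\mu\zeta\mathcal H_jX_{j-1}-\mathbb 1\otimes\bar H_j\xi_{j-1}/\beta$. Therefore
$$\langle\phi_n,X_n-\Phi_{n,0}X_0\rangle=\sum_{j=1}^n\big\langle\mu\zeta\phi_j-\beta^{-1}(\phi_j-\phi_j^\perp),\ \mathcal H_jX_{j-1}\big\rangle.$$
By Cauchy–Schwarz, (36) and (37), and since $\phi_n$ is an arbitrary unit vector,
$$|X_n-\Phi_{n,0}X_0|\le C_\mu\sqrt{1-\lambda^2}.$$
Fix $\lambda$ so close to one that this forces $\|R_nX_0\|\ge1/2$, and hence $\|R_n\|_F^2\ge1/(4N)$. Then (35) gives
$$\liminf_{i\to\infty}\mathbb E\,\mathcal L_{k,i}\ge\frac{\zeta^2c_0}{4N}\sum_{n\ge0}\mathbb P(\|\Psi_{n,0}\|>\lambda)=\frac{\zeta^2c_0}{4N}\,\mathbb E\tau_1^\lambda.$$
Choose $m$ with $\lambda^m\le1/2$. Then $\tau\le\tau_m^\lambda$, and Lemma 4 with $a=0$ gives $\mathbb E\tau\le4(m+1)\,\mathbb E\tau_1^\lambda$. So $\mathbb E\tau_1^\lambda=\infty$. ∎

## APPENDIX E. PROOFS OF THE COROLLARIES

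*Corollary 1.* Let $s_n=\mathbb P(\tau>n)$, which decreases to zero by Lemma 5-a). If $(0,3n]$ is not good, neither are $(0,n]$ and $(2n,3n]$. Thus $s_{3n}\le s_n^2+\alpha(n)$. Choose $n_0\ge1$ with $s_{n_0}\le1/6$. By monotonicity, for every $n_1\ge n_0$,
$$\frac13\Big(\sum_{n=n_0}^{n_1}s_n-2n_0\Big)\le\sum_{n=n_0}^{n_1}s_{3n}\le\frac16\sum_{n=n_0}^{n_1}s_n+\sum_n\alpha(n).$$
The partial sums of $s_n$ are therefore bounded, and $\mathbb E\tau<\infty$. ∎

*Corollary 2.* Following [18], put
$$\chi_j=\sum_{n\ge1}\mathbb E[z_{j+n}-b\,|\,\mathcal D_j],\qquad\tilde z_j=z_j-b+\chi_j-\chi_{j-1}.$$
By (14), both sequences have bounded second moments under $\mathbb E'$, and $\tilde z_j$ is a stationary ergodic martingale difference. Let $s_j=\sum_k\pi_k\tilde z_{k,j}$. The partial sums of $s_j$ and $\bar z_j$ differ by a term bounded in $L^2$, so $S$ exists and equals $\mathbb E\,s_js_j^\top$.

By (19), the process $\phi_j=x_j^\circ-\mu\zeta\chi_j$ satisfies
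$$\phi_j=\widehat B_j\phi_{j-1}-\mu^2\zeta^2\widehat{\mathcal H}_jP\chi_{j-1}-\mu\zeta(b+\zeta L\chi_{j-1})-\mu\zeta\tilde z_j.$$
This is the recursion of Lemma 1, with
$$r_{k,j}=\mu\zeta\,u_{k,j}^\top(P\chi_{j-1})_k,\qquad f_j=-\mu\zeta(b+\zeta L\chi_{j-1}),\qquad m_j=-\mu\zeta\tilde z_j.$$
Here $\bar f_j=0$ and $\mathsf I_j\le C\mu^2$, so $\mathbb E'|\phi_j|^2\le C\mu Y_j$.

Lemma 6 now applies with $\mathcal A=\mathcal G_i$, $\varsigma=\sqrt\mu$ and $\bar n_j=-\mu\zeta s_j+O(\mu^2)$. The $O(\mu^2)$ terms contribute $O(\mu)=o(\sqrt\mu)$ in total. The $s_j$ are orthogonal under $\mathbb E_{\mathcal G_i}$, and block averages of $s_js_j^\top$ converge to $S$ in $L^1$. By (26),
$$\mathbb E_{\mathcal G_i}\|(P\phi_i)_k\|^2=\tfrac12\mu\zeta\,\mathrm{Tr}(H^{-1}S)+o(\mu).$$
By (34), the complement of $\mathcal G_i$ contributes $o(\mu)$ in steady state. Since $x_i^\circ-\phi_i$ is $O(\mu)$ in $L^2$, the same expansion holds for $\mathbb E\|w^\circ_{k,i}-w^\star\|^2$. Combining it with (10)–(12) completes the proof. ∎
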